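\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{task}{Task}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\spin}{\texttt{SPIN}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\mb}{\mathbf{Mb}}

\title{A Majority Rule for Scalable Causal Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal domain adaptation seeks a predictor whose error is unaffected by changes in some mechanisms of an unknown causal model. Searching over feature sets takes time exponential in the size of the target's Markov blanket. We show that in linear models with arbitrary hidden confounding a different quantity controls the cost. Suppose that $s$ of the $n$ variables shift. Match them to distinct unshifted parents or confounded partners, and let $d$ be the number left over. For every graph and almost all parameters, $d+3$ source domains determine the minimax linear predictor. Our algorithm, \spin, computes it in $n^{O(1)}+(2s)^{O(d+1)}$ arithmetic operations without knowing the graph or the shifted variables. The number $d+3$ is best possible for every $d$. When all variables may be confounded, there is a sharp threshold at $s=n/2$. Below it, three domains and polynomial time suffice, as do polynomially many samples under a margin condition that holds after a small random perturbation. Above it, three domains generically certify no predictor. With four domains the problem is NP-hard under randomized reductions, already for $s\le n/2+n^{\epsilon}$, with a unique solution and the same margin condition.
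\end{abstract}

\section{Introduction}\label{sec:intro}
A predictor fitted to one population can fail in another. A causal model suggests a remedy: usually only some mechanisms differ between populations, and a predictor that relies on the others will transfer \cite{peters,rojas,magliacane}. The usual implementation selects a \emph{separating set}, a set of features given which the target $T$ is independent of the context $C$ that labels the domain. The following example, of a kind used in \cite{normalization,surgery}, shows that one can do better.

\begin{example}[Domain Adaptation: Severity of a Disease]\label{ex}
Let $T$ be the severity of a disease, $Y$ the dose given in hospital $e$, and $Z$ a later laboratory value:
\[
T=\varepsilon_T,\qquad Y=b_eT+\varepsilon_Y,\qquad Z=T-Y+\varepsilon_Z .
\]
The noises are centered and independent, with $\operatorname{Var}\varepsilon_T=1$ and $\operatorname{Var}\varepsilon_Z=1/9$. Hospitals differ in $b_e$ and $\operatorname{Var}\varepsilon_Y$. Conditioning on $Y$ or $Z$ opens the path $C\to Y\gets T$. So the only separating set is empty, and its mean squared error is $1$. The predictor $0.9(Y+Z)$ has error $0.1$ in every hospital. We want to find such predictors when the graph is large, dense, confounded and unknown.
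\end{example}

Javidian, Pandey and Jamshidi \cite{sctl} identified \emph{scalability} as a main obstacle to causal domain adaptation. Their algorithm SCTL confines the search to the Markov blanket $\mb(T)$, allows hidden confounders, and uses $O(n+2^{|\mb(T)|})$ conditional independence (CI) tests. Confounding can make the blanket large even in a sparse graph, and the exponential term is unavoidable for CI tests (Proposition~\ref{prop:ci}).

One could instead ask for a predictor with equal risk in all source domains. A few domains give only a few equations, however, and most of their solutions are typically accidental. Our approach rests on a geometric distinction: \emph{accidental solutions are smooth points of the solution set, so its singular points are truly invariant}. A matching in the graph forces enough singular points to exist. We make three contributions.

\noindent$\bullet$ We give an algorithm, \spin, that is sound on every graph and finds the minimax linear predictor from $d+3$ generic domains, where $d$ counts unmatched shifted variables. Only $d$ enters the exponent of its running time. If each shifted variable has an unshifted parent of its own, the time is polynomial even when $s$ and $|\mb(T)|$ are of order $n$ (sections~\ref{sec:theory} and~\ref{sec:alg}).

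\noindent$\bullet$ We prove a majority rule. Under unrestricted confounding, three generic domains suffice exactly when at most half of the mechanisms shift. Just above one half, the problem is NP-hard with four domains (sections~\ref{sec:theory} and~\ref{sec:robust}).

\noindent$\bullet$ Below one half, we give an estimator with a dimension-free perturbation bound, and polynomial sample size and running time in the smoothed sense (section~\ref{sec:robust}).

\section{Related Work}
\textbf{Causal Inference in Domain Adaptation.}
(1) \textbf{Subset search} \cite{peters,rojas,magliacane,sctl} needs no graph but takes exponential time. Its natural target, the stable blanket \cite{pfister}, has recently been studied with hidden variables \cite{xiang} and against strategic interventions \cite{kuhne}. Mixed-integer formulations of invariance search appear in \cite{mip}.
(2) \textbf{Graph surgery} and counterfactual normalization \cite{normalization,surgery} go beyond separating sets but need the graph.
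(3) \textbf{Moment methods} include anchor regression \cite{anchor}, the causal Dantzig \cite{dantzig}, DRIG \cite{drig} and NegDRO \cite{negdro}. They are efficient and allow confounding. Their guarantees concern interventions on the noise, with a coefficient matrix common to all domains. In our model the coefficients, the noise and the confounding of a shifted variable may all change.
(4) \textbf{Lower bounds.} Gu et al.\ \cite{gu} prove that finding an invariant set is NP-hard, and point to the lack of efficient methods under mild assumptions. We give such a method and locate a boundary at which hardness begins. Exponential lower bounds on CI tests for structure learning are proved in \cite{mones}, and Proposition~\ref{prop:ci} uses the same kind of argument.

\noindent\textbf{Subspaces on Which Quadratic Forms Vanish.}
(1) \textbf{Stationary subspace analysis} \cite{ssa,kiraly} seeks a subspace on which several covariance matrices agree. Kir\'aly and Larsen \cite{larsen} study how many generic matrices identify it. The kernel of a covariance difference, our first step, is used for domain generalization in \cite{isr}.
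(2) \textbf{Oil and vinegar signatures} hide such a subspace over a finite field. Kipnis and Shamir \cite{ks} recover it when it has half the dimension, and the extension in \cite{kpg} is exponential in the imbalance. P\'ebereau \cite{pebereau} analyzes these attacks through singular points, and we take that idea from this literature. There the forms are random apart from the hidden subspace. Ours are constrained by an arbitrary unknown graph and can be highly degenerate. We therefore need a soundness argument that uses only the noise variances, and an iteration that reaches the whole subspace.

\section{Theory}\label{sec:theory}
We first state the task and the model, and then the main results. Definitions and cited facts are in Appendix~\ref{app:defs}, and all proofs are in Appendix~\ref{app:proofs}.

\subsection{Problem: Minimax Causal Domain Adaptation}
Let $X=(X_1,\dots,X_n)$ be the system variables, indexed by $V$, and let $T\in V$ be the target. We encode a linear predictor by the vector $v\in\R^n$ with $v_T=1$ for which $v^\top X$ is its residual. Its risk in a domain with $\Sigma=\E XX^\top$ is $v^\top\Sigma v$.

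\begin{task}
Given $T$ and the matrices $\Sigma^0,\dots,\Sigma^k$ of $k+1\ge2$ source domains, find the linear predictor $v^*$ whose worst risk over all domains allowed by Assumption~\ref{ass} is least.
\end{task}

We write $\Delta_e=\Sigma^e-\Sigma^0$, and $\Delta(\lambda)=\sum_{e=1}^k\lambda_e\Delta_e$ for $\lambda\in\CC^k$.

\subsection{Assumptions}
\begin{assumption}[Linear mechanism shift]\label{ass}
There are an unknown acyclic directed mixed graph (ADMG) $G$ on $V$ and an unknown partition of $V$ into a set $I$ of $s\ge1$ \emph{shifted} variables and a set $J$ of $m=n-s\ge1$ \emph{stable} variables, such that:

\noindent(a) In each domain, $X=BX+\varepsilon$ with $\Omega=\E\varepsilon\varepsilon^\top$ positive definite. We have $B_{ab}=0$ unless $b\to a$, and for $a\ne b$ we have $\Omega_{ab}=0$ unless $a\leftrightarrow b$.

\noindent(b) The rows $B_{J,V}$ and the block $\Omega_{J,J}$ are common to all domains. All other entries may vary.
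\end{assumption}

In the language of \cite{magliacane,sctl}, the context $C$ has an edge into each vertex of $I$. Unlike those papers, we allow $T\in I$. ``Almost all'' and ``generic'' refer to Lebesgue measure on the free entries of the source parameters $(B^e,\Omega^e)$.

\subsection{Theoretical Results}
For $j\in J$, let $r_j^\top$ be row $j$ of $\Id-B$, so that $r_j^\top X=\varepsilon_j$. For $J'\subseteq J$ put $W_{J'}=\operatorname{span}\{r_j:j\in J'\}$. We call $W=W_J$ the \emph{invariant space}. Let $J_T$ be the union of the districts of the induced graph $G_J$ that contain $T$ or a child of $T$. The first proposition is elementary and in the spirit of \cite{anchor,surgery}.

\begin{proposition}\label{prop:minimax}
(a) Each $v\in W$ has the same risk in all domains, and each $v\notin W$ has unbounded worst risk. Thus a predictor with bounded worst risk exists if and only if some $v\in W$ has $v_T=1$, and then
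\[
v^*=\arg\min\{v^\top\Sigma^0v:\ v\in W,\ v_T=1\}\in W_{J_T}.
\]
(b) The regression of $T$ on any separating set lies in $W$. Hence $v^*$ is at least as accurate in every domain.
\end{proposition}

\begin{definition}[Deficiency]
For $J'\subseteq J$, let $I(J')$ be the set of shifted vertices that are descendants of a vertex of $J'$ or of a sibling of such a vertex. Let $\nu(J')$ be the size of a largest matching between $J'$ and $I(J')$ along edges $j\to i$ or $j\leftrightarrow i$. Put
\[
d(J')=|I(J')|-\nu(J'),\qquad d=\min\{d(J'):J_T\subseteq J'\subseteq J\}.
\]
\end{definition}

Taking $J'=J$ shows that $d$ is at most the number of shifted variables left over by a largest matching. Our main theorem concerns Algorithm~\ref{alg}, which returns a subspace $N$ and the best predictor in it.

\begin{theorem}\label{thm:main}
Let $G$ and $I$ be arbitrary.

\noindent(a) \emph{Soundness.} Fix all source parameters except the variances $\Omega^e_{ii}$ with $i\in I$ and $1\le e\le k$. For almost all values of these variances, \spin\ returns $N\subseteq W$, using $kn^{O(1)}+(2s)^{O(k)}$ arithmetic operations and comparisons.

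\noindent(b) \emph{Recovery.} For almost all source parameters, $N\supseteq W_{J'}$ whenever $d(J')\le k-2$. In particular, from $d+3$ domains \spin\ returns $v^*$, if it exists, in $n^{O(1)}+(2s)^{O(d+1)}$ operations.

\noindent(c) \emph{Optimality.} For each $d\ge0$ there is a graph of deficiency $d$ on which no procedure recovers $v^*$ from $d+2$ Gaussian domains for almost all parameters, even if it knows $G$ and $I$.
\end{theorem}

With three domains \spin\ takes polynomial time on every graph. It also finds everything that the three matrices and the number $s$ can certify.

\begin{theorem}[Majority rule]\label{thm:three}
Let $k=2$. The following hold for almost all source parameters.

\noindent(a) For every $v\notin N$, some model satisfying Assumption~\ref{ass}, with $s$ shifted variables and the same $\Sigma^0,\Sigma^1,\Sigma^2$, gives $v$ unbounded worst risk.

\noindent(b) Suppose that every pair of vertices has a bidirected edge. Then $N=W$ if $s\le n/2$, and $N=0$ if $s>n/2$.
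\end{theorem}

The model in (a) may have another graph and need not be faithful to it. Finally, CI tests cannot match Theorem~\ref{thm:main} even in its easiest case.

\begin{proposition}\label{prop:ci}
For $n\ge3$ there is a family of graphs with $s=1$ and $d=0$, each having a separating set, on which every deterministic algorithm that finds one by $m$-separation queries needs $2^{n-2}-1$ queries in the worst case.
\end{proposition}

\section{\spin: \underline{S}ingular \underline{P}oints of \underline{IN}variance}\label{sec:alg}
Let $F_1,\dots,F_k$ be symmetric forms on a real vector space. A nonzero complex vector $w$ is \emph{singular} if
\begin{equation}\label{eq:sing}
w^\top F_ew=0\ \text{ for all }e,\qquad\text{and}\qquad \sum_e\lambda_eF_ew=0\ \text{ for some }\lambda\in\CC^k\setminus\{0\}.
\end{equation}
For $F_e=\Delta_e$, the first condition says that the source risks are equal. The second says that the gradients of the risk differences are dependent. The algorithm has two main steps.

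\noindent\textbf{Step 1.} Start from $N=\ker\Delta_1$. Since $\Delta_1$ vanishes on a subspace of codimension $s$, at most $2s$ dimensions remain.

\noindent\textbf{Step 2.} Invariant residuals have the same inner products in all domains. So once $N\subseteq W$ is known, we know that $W$ lies in
\[
S(N)=\{v\in\R^n: v^\top\Delta_ew=0\text{ for all }w\in N\text{ and all }e\}.
\]
The $\Delta_e$ induce forms on $S(N)/N$. Add their singular vectors to $N$ and repeat. Passing to the smaller space can create singular vectors that were absent before.

\begin{algorithm}[\spin]\label{alg}\normalfont
\emph{Input:} $\Sigma^0,\dots,\Sigma^k$ and $T$.
\begin{enumerate}\itemsep0pt
\item Set $N=\ker\Delta_1$.
\item Set $S=S(N)$. If $N\not\subseteq S$, abstain.
\item Let $K\subseteq S/N$ be spanned by the real and imaginary parts of all singular vectors of the induced forms (computed by Lemma~\ref{lem:compute}).
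\item If $K\ne0$, replace $N$ by the preimage of $K$ in $S$ and go to line 2.
\item Return $N$ and $\arg\min\{v^\top\Sigma^0v:v\in N,\ v_T=1\}$. If there is no such $v$, abstain from predicting.
\end{enumerate}
\end{algorithm}

\begin{remark}
The algorithm does not need to know $d$. With too few domains it may abstain or return a suboptimal predictor. By Theorem~\ref{thm:main}(a), any predictor it returns still has the same risk in every domain.
\end{remark}

\begin{remark}
SCTL \cite{sctl} is nonparametric, whereas \spin\ relies on linearity. The locality principle behind SCTL carries over, because $v^*\in W_{J_T}$ involves only $T$ and $\mb(T)$. The size of the blanket, however, no longer affects the exponent.
\end{remark}

\section{Robustness and the Limit of Scalability}\label{sec:robust}
\subsection{Below One Half}
Algorithm~\ref{alg} needs exact matrices. We now use estimates from three domains. For $e=1,2$, let $H_e$ be the $s\times m$ matrix of $\Delta_e:W\to W^\perp$ in real orthonormal bases, and put $H(\lambda)=\lambda_1H_1+\lambda_2H_2$. The \emph{margin} is
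\[
\gamma_*=\min_{\lambda\in\CC^2,\ |\lambda|=1}\sigma_{\min(s,m)}\bigl(H(\lambda)\bigr).
\]
It is positive when every contrast of the three domains changes the covariance between shifted variables and stable noises by a matrix of full rank. It resembles the distance to uncontrollability \cite{eising}.

Given $0<\gamma\le\gamma_*$ and $\delta\in(0,1)$, the estimator is as follows.
\begin{enumerate}\itemsep0pt
\item Draw $\lceil16\gamma^{-4}\log(n/\delta)\rceil$ independent uniform unit vectors $\lambda\in\CC^2$.
\item For each, form the projector onto the right singular vectors of $\hat\Delta(\lambda)$ with singular value below $\gamma^2/4$.
\item Average the real parts of the projectors. Let $\hat W$ be spanned by the eigenvectors with eigenvalue at least $\gamma^4/8$.
\item Return $\hat v=\arg\min\{v^\top\hat\Sigma^0v:v\in\hat W,\ v_T=1\}$.
\end{enumerate}

\begin{theorem}\label{thm:robust}
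There is an absolute $c_0>0$ with the following property. Let $s<n/2$, and suppose that $\kappa^{-1}\Id\preceq\Sigma^e\preceq\frac12\Id$ and $\|\hat\Sigma^e-\Sigma^e\|\le\eta\le c_0\gamma^6$ for $e=0,1,2$. With probability at least $1-\delta$,
\[
\|P_{\hat W}-P_W\|=O(\eta/\gamma^6).
\]
On this event, if $v^*$ exists and $\kappa^2|v^*|^2\eta\le c_0\gamma^6$, then $|\hat v-v^*|=O(\kappa^2|v^*|^3\eta/\gamma^6)$.
\end{theorem}

The proof uses only that the three matrices agree on $W$. So it needs no genericity, and the shifted mechanisms may be nonlinear. For Gaussian data, $O((n+\log(1/\delta))/\eta^2)$ samples per domain give accuracy $\eta$ with probability $1-\delta$ \cite{vershynin}. In a target domain with matrix $\Sigma$, the root risk of $\hat v$ exceeds that of $v^*$ by at most $\|\Sigma\|^{1/2}|\hat v-v^*|$.

A small perturbation makes the margin at least inverse polynomial.

\begin{theorem}\label{thm:smooth}
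Let $s<n/2$. Let the entries of $(H_1,H_2)$ be jointly Gaussian, with arbitrary mean and covariance at least $\rho^2\Id$. For $0<t\le1$,
\[
\Pr\bigl(\gamma_*\le t\text{ and }\|H_1\|,\|H_2\|\le\tfrac12\bigr)=O(s^{5/2}t/\rho^3).
\]
\end{theorem}

For example, add independent $N(0,\rho_0^2)$ noise to the covariances $\Omega^e_{ij}$ with $i\in I$, $j\in J$ and $e=1,2$. Since $\Sigma^er_j$ is column $j$ of $(\Id-B^e)^{-1}\Omega^e$, the hypothesis holds with $\rho=\rho_0/\max_e\|\Id-B^e\|^2$.

\subsection{Above One Half}
A fourth domain can restore identifiability above the threshold. It does not restore tractability.

\begin{theorem}\label{thm:hard}
There is an absolute $c_1$ such that the following holds for every $\epsilon>0$. Consider rational $\Sigma^0,\dots,\Sigma^3$, given together with $T$ and $s$, that are promised to come from a model satisfying Assumption~\ref{ass} in which:

\noindent(i) $W$ is the only $m$-dimensional subspace on which the four matrices agree;

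\noindent(ii) $\frac18\Id\preceq\Sigma^e\preceq\frac12\Id$, $\gamma_*\ge n^{-c_1}$, and $v^*$ exists with $|v^*|\le\sqrt n$;

\noindent(iii) $s\le n/2+n^\epsilon$.

\noindent Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm computes $v^*$ to within $1/2$ in each coordinate on all such inputs.
\end{theorem}

If (iii) is replaced by $s<n/2$, Theorem~\ref{thm:robust} solves the same problem in polynomial time. The constant $1/2$ is therefore sharp.

\section*{Conclusion}
In linear models, causal domain adaptation scales whenever few shifted variables are left unmatched, whatever the size of the Markov blanket. Under unrestricted confounding the boundary lies at one half of the mechanisms. The results are theoretical, and we report no experiments. Our hardness result is a worst-case statement and does not show that the factor $(2s)^{O(d+1)}$ is optimal for generic parameters. That question, finite-sample bounds for positive deficiency, and nonlinear stable mechanisms remain open here.

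\appendix
\section{Basic Definitions and Concepts}\label{app:defs}
An ADMG has directed and bidirected edges, possibly both on one pair, and no directed cycle. Vertices joined by $\leftrightarrow$ are \emph{siblings}, and a \emph{district} is a connected component of the bidirected edges. Every vertex is its own ancestor and descendant. A set $A$ \emph{$m$-separates} two vertices if each path between them has a noncollider in $A$ or a collider that is not an ancestor of $A$. A \emph{separating set} $m$-separates $C$ from $T$ after the edges $C\to i$, $i\in I$, are added. The blanket $\mb(T)$ consists of the vertices joined to $T$ by a path whose inner vertices are all colliders.

We write $\mathbf e_a$ for a coordinate vector, $U_\CC$ for the complexification of a real space $U$, and $P_U$ for the orthogonal projector onto $U$. Norms are Euclidean and spectral. The transpose $\top$ involves no conjugation, and $*$ on a matrix denotes the adjoint. A subspace is \emph{isotropic} if all the symmetric forms under discussion vanish on it. Thus $W$ is isotropic for the $\Delta_e$. We use the following facts.

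\begin{itemize}\itemsep0pt
\item[(F1)] In a linear Gaussian model on an ADMG, $m$-separation implies conditional independence \cite{richardson}.
\item[(F2)] A morphism from a smooth complex variety to $\CC^r$ is a submersion at every point above some nonempty Zariski open set \cite[III.10.7]{hartshorne}.
\item[(F3)] A complex projective variety of dimension $r$ meets the intersection of any $r$ hypersurfaces. The zero set of $r$ homogeneous polynomials of positive degree in a complex vector space has codimension at most $r$ \cite[I.7]{hartshorne}.
\item[(F4)] Given a real polynomial of degree $D\ge2$ in $r$ variables, $D^{O(r)}$ arithmetic operations and comparisons suffice to decide whether it has a real zero and, if so, to output one. The output is a tuple of rational functions evaluated at a root of a univariate polynomial, all of degree $D^{O(r)}$ over the field of the input \cite[Chapters 12--13]{bpr}.
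\item[(F5)] Let $\Pi_1,\dots,\Pi_\ell$ be independent random orthogonal projectors on $\CC^m$ with $\E\Pi_l\succeq\mu\Id$. Their average is at least $\frac\mu2\Id$ with probability at least $1-me^{-\ell\mu/8}$ \cite{tropp}.
\item[(F6)] Suppose that the nonzero singular values of $M$ are at least $g$, and $\|\hat M-M\|\le\eta<g/4$. The projector onto the right singular vectors of $\hat M$ with singular value below $g/2$ is within $O(\eta/g)$ of $P_{\ker M}$ \cite{wedin}.
\item[(F7)] If a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable circuit, then $\mathrm{NP}=\mathrm{RP}$ \cite{vv}.
\end{itemize}

\section{Proofs of Theoretical Results}\label{app:proofs}
Put $a_i^e=(\Id-B^e)^{-1}\mathbf e_i$ for $i\in I$. Since $r_j^\top a_i^e=0$ for $j\in J$, these $s$ vectors form a basis of $W^\perp$ for each $e$. Raising $\Omega^e_{ii}$ by $t$ adds $t\,a_i^e(a_i^e)^\top$ to $\Sigma^e$.

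\subsection{Preliminaries}
\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
(a) The vector $v=\sum_j\alpha_jr_j$ has risk $\alpha^\top\Omega_{J,J}\alpha$ in every domain. If $v\notin W$, then $v^\top a_i^0\ne0$ for some $i\in I$, and the risk grows without bound with $\Omega_{ii}$.

The constraint $v_T=1$ reads $b^\top\alpha=1$, where $b_j=(r_j)_T$ is zero unless $j$ is $T$ or a child of $T$. The optimal $\alpha$ is proportional to $\Omega_{J,J}^{-1}b$. As $\Omega_{J,J}$ is block diagonal over the districts of $G_J$, this vector is supported on $J_T$.

(b) Regression coefficients depend only on second moments, so take domain $0$ to be centered Gaussian. Fix $i\in I$ and add $\tau C$ to equation $i$, where $C$ is an independent standard Gaussian. Let $v(\tau)$ be the regression on the separating set. By (F1) its residual is uncorrelated with $C$, so $\tau\,v(\tau)^\top a_i^0=0$. Dividing by $\tau$ and letting $\tau\to0$ gives $v(0)^\top a_i^0=0$. Hence $v(0)\in W$.
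\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ci}]
Fix $Y\ne T$ and let $I=\{Y\}$. For $A\subseteq V\setminus\{Y,T\}$, take a complete DAG in the order $Y$, $A$, $T$, remaining vertices. Add $Y\leftrightarrow u$ for each $u\notin\{Y,T\}$. Then $d=0$.

All system variables are adjacent, and so are $C$ and $Y$. For $u\notin\{Y,T\}$, one of the paths $C\to Y\to u$ and $C\to Y\leftrightarrow u$ is open under any conditioning. A set separating $C$ from $T$ must contain $Y$. It must then contain each $u\in A$, because of $C\to Y\leftrightarrow u\to T$. It can contain no later $u$, because of $C\to Y\leftrightarrow u\gets T$. The set $A\cup\{Y\}$ does separate, since it is the parent set of $T$ and $T$ has no siblings.

So each of these $2^{n-2}$ graphs has exactly one separation statement, and the statements are distinct. A negative answer eliminates at most one graph.
\end{proof}

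\begin{lemma}\label{lem:real}
If positive definite matrices $\Sigma^0,\dots,\Sigma^k$ agree on a subspace $U$ of dimension $m$, then they come from a model satisfying Assumption~\ref{ass} with invariant space $U$.
\end{lemma}
\begin{proof}
Choose $J$ so that the coordinate projection $U\to\R^J$ is bijective, and let $r_j\in U$ project to $\mathbf e_j$. Let row $j\in J$ of $B$ be $(\mathbf e_j-r_j)^\top$, and let the other rows be zero. Put $\Omega^e=(\Id-B)\Sigma^e(\Id-B)^\top$. Use the graph with all directed edges from $I=V\setminus J$ to $J$ and all bidirected edges. The entries $r_j^\top\Sigma^er_{j'}$ of $\Omega^e_{J,J}$ do not depend on $e$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $t\in\R^{ks}$ collect the variances in part (a). Then
\[
\Delta_e=\Delta_e^\circ+\sum_{i\in I}t_{ei}\,a_i^e(a_i^e)^\top
\]
with $\Delta_e^\circ$ fixed. In particular, \emph{$\Delta_ew$ does not depend on $t$ when $w\in W_\CC$}.

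\begin{lemma}[Accidental solutions are smooth]\label{lem:sard}
Fix a subspace $S\subseteq\R^n$ and $1\le k'\le k$. For almost all $t$, every singular vector of the restrictions of $\Delta_1,\dots,\Delta_{k'}$ to $S$ lies in $W_\CC$.
\end{lemma}
\begin{proof}
Consider $\Phi(w,t)=(w^\top\Delta_ew)_{e\le k'}$ on $(S_\CC\setminus W_\CC)\times\CC^{ks}$. Only $\Phi_e$ depends on $t_{ei}$, and $\partial\Phi_e/\partial t_{ei}=(w^\top a_i^e)^2$ is nonzero for some $i$. So $\partial_t\Phi$ is surjective everywhere, and $\Phi^{-1}(0)$ is smooth.

Apply (F2) to the projection of each component of $\Phi^{-1}(0)$ to $t$. Outside a proper algebraic set of $t$, whose real points form a null set, the projection is a submersion at each zero $(w,t)$. This means that for every $\dot t$ there is $\dot w$ with $\partial_w\Phi\,\dot w=-\partial_t\Phi\,\dot t$. Hence $\partial_w\Phi$ is surjective. Its rows are the functionals $2\Delta_ew$ on $S_\CC$, so these are independent and $w$ is not singular.
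\end{proof}

Define $N_0=W\cap\ker\Delta_1$ and $S_l=S(N_l)$. Let $N_{l+1}$ be spanned by the real and imaginary parts of all $w\in W_\CC$ such that $\Delta(\lambda)w$ vanishes on $S_l$ for some $\lambda\ne0$. Then
\[
N_l\subseteq N_{l+1}\subseteq W\subseteq S_{l+1}\subseteq S_l,
\]
and this sequence does not depend on $t$. Let $N_\infty$ be its limit.

\begin{lemma}[Singular vectors exist]\label{lem:exist}
Let $U\subseteq W$ be a subspace with $\dim\sum_e\Delta_eU\le\dim\Delta_1U+k-2$. Then $U\subseteq N_\infty$.
\end{lemma}
\begin{proof}
Put $S=S(N_\infty)$. Let $\pi$ send $y\in\R^n$ to the functional $v\mapsto v^\top y$ on $S$. Each map $\pi\Delta_e$ kills $N_\infty$. Suppose that the image $\bar U$ of $U$ in $S/N_\infty$ has dimension $p\ge1$. A linear map cannot increase the codimension of one subspace in another, so
\[
\dim\pi\Bigl(\sum_e\Delta_eU\Bigr)\le\dim\pi\Delta_1U+k-2\le p+k-2 .
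\]
Therefore $\pi\Delta(\lambda)w=0$ is a system of at most $p+k-2$ bilinear equations on $\mathbb P(\CC^k)\times\mathbb P(\bar U_\CC)$. This variety has dimension $p+k-2$, and the equations are linear in its Segre embedding. By (F3) there is a solution. It gives $w\in W_\CC\setminus(N_\infty)_\CC$ with $\Delta(\lambda)w$ vanishing on $S$, contrary to the definition of $N_\infty$.
\end{proof}

Next we implement line 3. Reducing a problem about $k$ quadrics to $O(k)$ variables follows the approach of \cite{barvinok,gp}.

\begin{lemma}\label{lem:compute}
Let $F_1,\dots,F_k$ be symmetric $p\times p$ matrices whose singular vectors all lie in $U_\CC$, for some unknown isotropic subspace $U$. The space $K$ spanned by their real and imaginary parts can be computed in $(p+1)^{O(k)}$ operations.
\end{lemma}
\begin{proof}
The set of singular vectors is closed under conjugation, so it spans $K_\CC$. Fix a unit $\lambda$, write $F(\lambda)=\sum\lambda_eF_e$, and let $\Pi$ be the projector onto $\ker F(\lambda)$.

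On this kernel the $k$ forms satisfy a linear relation, so their common zero set has codimension at most $k-1$ in it by (F3). By hypothesis that zero set is the linear space $\ker F(\lambda)\cap U_\CC$. Hence $\{x\in\CC^p:\Pi x\in U_\CC\}$ is a subspace of codimension at most $k-1$. By row reduction, it is spanned by vectors with at most $k$ nonzero coordinates.

Expand
\[
\operatorname{adj}\bigl(\tau\Id+F(\lambda)^*F(\lambda)\bigr)=\sum_{l<p}\tau^lE_l(\lambda).
\]
The entries of $E_l$ are polynomials of degree at most $2p$ in $\operatorname{Re}\lambda$ and $\operatorname{Im}\lambda$. If $\dim\ker F(\lambda)=c\ge1$, diagonalization shows that $E_{c-1}(\lambda)$ is a positive multiple of $\Pi$. Thus $K_\CC$ is spanned by the vectors $w=E_l(\lambda)x$ for which $x$ has at most $k$ nonzero coordinates and $(\lambda,w)$ satisfies \eqref{eq:sing}.

Suppose that $K'\subseteq K$ has been found, starting from $K'=0$. For each $l$ and each support of size $\min(k,p)$, consider the equations \eqref{eq:sing} for $w=E_l(\lambda)x$, together with
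\[
|\lambda|^2=1,\qquad u\,|w-P_{K'}w|^2=1\quad(u\in\R).
\]
They have degree $O(p)$ in at most $4k+1$ real variables. Apply (F4) to the sum of their squared moduli. If none of these at most $p^{k+1}$ systems is solvable, then $K'=K$.

Otherwise we obtain rational functions $\lambda(\tau),w(\tau)$ and a polynomial $f$, such that $w(\tau)$ is singular and outside $K'_\CC$ at some root of $f$. By gcd computations, replace $f$ with the squarefree divisor whose roots are those at which the functions are defined, $\lambda(\tau)\ne0$, and \eqref{eq:sing} holds. Reduce $w(\tau)$ modulo $f$. By Vandermonde inversion, its coefficient vectors span the same complex space as its values at the roots. Their real and imaginary parts therefore lie in $K$ and strictly enlarge $K'$. This happens at most $p$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Apply Lemma~\ref{lem:sard} to $\R^n$ with $k'=1$, and to each of the finitely many spaces $S_l$ with $k'=k$. This is allowed because the $S_l$ do not depend on $t$. Take $t$ outside the resulting null set.

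Nonzero vectors of $\ker\Delta_1$ are singular for $k'=1$, so line 1 gives $N_0$. A singular vector on $S_l/N_l$ lifts to one on $S_l$, which lies in $W_\CC$. Conversely, $W_\CC$ is isotropic, so each vector used to define $N_{l+1}$ is singular or zero in $S_l/N_l$. By induction the algorithm runs through $N_0,N_1,\dots$ and returns $N_\infty\subseteq W$.

Since $\operatorname{rank}\Delta_1\le2s$, each $S_l/N_l$ has dimension at most $2s$, and there are at most $2s+1$ rounds. Lemma~\ref{lem:compute} applies in each round with $U=W/N_l$. The remaining work is linear algebra.

(b) For $j\in J$ and $i\in I$,
\[
(\Sigma^er_j)_i=\bigl[(\Id-B^e)^{-1}\Omega^e\bigr]_{ij}.
\]
This is zero unless $i$ is a descendant of $j$ or of a sibling of $j$. So $\sum_e\Delta_eW_{J'}$ is orthogonal to all $r_j$ with $j\in J$, and to all $\mathbf e_i$ with $i\in I\setminus I(J')$. These vectors are independent, since $(\Id-B)_{J,J}$ is invertible. Hence $\dim\sum_e\Delta_eW_{J'}\le|I(J')|$.

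Take a matching of size $\nu=\nu(J')$. The minor of the matrix $\bigl((\Delta_1r_j)_i\bigr)$ on the matched rows and columns is a polynomial in the parameters. Evaluate it where all noise variances are $1$, the matching edges have a small weight $\tau\ne0$ in domain $1$, and all other edge weights are $0$. Its value is $\pm\tau^\nu$. Thus $\dim\Delta_1W_{J'}\ge\nu$ for almost all parameters.

If $d(J')\le k-2$, Lemma~\ref{lem:exist} now gives $W_{J'}\subseteq N_\infty$. The exceptional set in (a) is semialgebraic, so by Fubini's theorem $N=N_\infty$ for almost all parameters. Taking $J'$ that attains $d$, and $k=d+2$, we get $v^*\in W_{J_T}\subseteq N\subseteq W$. So line 5 returns $v^*$.

(c) Let $n=d+2$, $I=\{1,\dots,n-1\}$ and $T=n$. Include all edges $i\to T$ and all bidirected edges. The deficiency is $d$. With $d+2$ domains we have $k=n-1$. As in Lemma~\ref{lem:real}, the parameters correspond diffeomorphically to the tuples $(v,\Sigma^0,\dots,\Sigma^k)$ with positive definite matrices, $v_T=1$, and $v^\top\Delta_ev=0$ for all $e$. Here $v^*=v$.

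Take $\Sigma^0=\Id$ and $\Delta_e=\frac12(\mathbf e_e\mathbf e_e^\top-\mathbf e_T\mathbf e_T^\top)$. The equations become $v_e^2=1$, with $2^{n-1}\ge2$ nondegenerate solutions. By the implicit function theorem, a neighborhood of these data is the diffeomorphic image of two disjoint open sets of parameters with different values of $v^*$. At each data point a procedure is wrong for one of the two. Its error set is therefore not null.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}
\begin{proof}
(a) If $v\notin W$, the true model serves. So let $v\in W\setminus N$, and let $\bar v\ne0$ and $\bar W$ be the images in the final space $S/N$. The induced forms $F_1,F_2$ have no singular vector. We use the classical sign symmetries of such a pair.

First, some $F_1+\theta F_2$ with real $\theta$ is invertible. Otherwise there is a nonzero polynomial vector $w(\theta)$ with $(F_1+\theta F_2)w(\theta)=0$. Differentiating and multiplying by $w^\top$ gives $w^\top F_2w=0$, and then $w^\top F_1w=0$. This would give singular vectors. After changing basis in the pencil, we may assume that $F_1$ is invertible.

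The map $M=F_1^{-1}F_2$ is self-adjoint for $F_1$. No eigenvector $w$ has $w^\top F_1w=0$, since it would be singular. So each complex eigenspace is a line. Moreover, no eigenvector for $\mu$ has the form $w=(M-\mu)u$, since then $w^\top F_1w=((M-\mu)w)^\top F_1u=0$. Hence $M$ has simple spectrum.

It follows that $S/N$ is a direct sum of real blocks, orthogonal for both forms: a line for each real eigenvalue and a plane for each conjugate pair. No block contains a nonzero real common zero of the forms. This is clear for a line. In a plane, the forms take the values $2\operatorname{Re}\beta$ and $2\operatorname{Re}(\mu\beta)$ at $w+\bar w$, where $\beta=w^\top F_1w\ne0$ and $\mu\notin\R$. These cannot both vanish.

Choose a block in which $\bar v$ has a nonzero component, and let $g$ change the sign of that block. Then $g$ preserves both forms. If $\bar v\in g\bar W$, then $\bar v-g\bar v$ lies in $\bar W$ and is a nonzero common zero inside the block, which is impossible. So the preimage of $g\bar W$ is an isotropic subspace of dimension $m$ that omits $v$. Apply Lemma~\ref{lem:real} and Proposition~\ref{prop:minimax}(a).

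(b) If $s\le n/2$, then $d(J)=0$, and Theorem~\ref{thm:main} gives $N=W$.

Let $s>n/2$, so that $n\ge2m+1$. With the other parameters fixed, the entries of $\Omega^1,\Omega^2$ outside the block $J\times J$ parametrize, affinely and injectively, an open subset of the space of all pairs of forms vanishing on $W$. The condition that $\Delta_1$ is invertible and $\Delta_1^{-1}\Delta_2$ has simple spectrum is Zariski open in this space.

The condition can be met. Put $f(\tau)=\prod_{a=1}^n(\tau-a)$. Lagrange interpolation gives $\sum_ah(a)/f'(a)=0$ whenever $\deg h\le n-2$. Hence $\operatorname{diag}(1/f'(a))$ and $\operatorname{diag}(a/f'(a))$ vanish on $\{(h(1),\dots,h(n)):\deg h<m\}$. A change of basis takes this subspace to $W$.

So the condition holds for almost all parameters. The eigenvectors then form a $\Delta_1$-orthogonal basis, so none of them satisfies $w^\top\Delta_1w=0$. There is no singular vector, and $N=0$.
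\end{proof}

\subsection{Proofs of Theorems~\ref{thm:robust} and~\ref{thm:smooth}}
A single kernel of $H(\lambda)$ may be only a line. The next lemma shows that the kernels nevertheless cover every direction, with a bound independent of the dimension. Its proof uses the simplest case of the Bochner--Kodaira identity, which we derive directly.

\begin{lemma}\label{lem:cover}
Suppose that $\gamma^2\Id\preceq H(\lambda)H(\lambda)^*\preceq\Id$ for all unit $\lambda\in\CC^2$, with $\gamma>0$. Let $\Pi(\lambda)$ project onto $\ker H(\lambda)$. For uniform $\lambda$ we have $\E\,\Pi(\lambda)\succeq\frac12\gamma^4\Id$.
\end{lemma}
\begin{proof}
Fix a unit $u\in\CC^m$ and put $y(\lambda)=(HH^*)^{-1}Hu$. The decomposition $u=H^*y+\Pi u$ is orthogonal, so
\begin{equation}\label{eq:split}
1\le|y|^2+|\Pi u|^2 .
\end{equation}
Let $D=\bar\lambda_2\partial_{\lambda_1}-\bar\lambda_1\partial_{\lambda_2}$. Then $DH^*=0$, and $DH=H(\bar\lambda_2,-\bar\lambda_1)$ has norm at most $1$. Applying $D$ to $HH^*y=Hu$ gives
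\[
HH^*Dy=(DH)(u-H^*y)=(DH)\Pi u .
\]
Hence $|Dy|\le\gamma^{-2}|\Pi u|$.

Since $D|\lambda|^2=0$, the real and imaginary parts of $D$ are linear vector fields tangent to the sphere. They generate rotations, so the adjoint of $D$ for the uniform measure is $-\bar D$. A direct calculation gives
\[
D\bar D-\bar DD=\sum_{e=1}^2\bigl(\lambda_e\partial_{\lambda_e}-\bar\lambda_e\partial_{\bar\lambda_e}\bigr).
\]
This operator fixes $y$, because $y(\omega\lambda)=\omega y(\lambda)$ for $|\omega|=1$. Integration by parts yields $\E|Dy|^2-\E|\bar Dy|^2=\E|y|^2$. Thus $\E|y|^2\le\gamma^{-4}\E|\Pi u|^2$. By \eqref{eq:split} and $\gamma\le1$, we get $1\le2\gamma^{-4}\E|\Pi u|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
For unit $\lambda$ we have $\|\Delta(\lambda)\|\le1$ and $\|\hat\Delta(\lambda)-\Delta(\lambda)\|\le3\eta$. In the coordinates $W\oplus W^\perp$,
\[
\Delta(\lambda)\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}H^\top y\\Hx+Ey\end{pmatrix}=:\begin{pmatrix}a\\b\end{pmatrix},\qquad\|E\|\le1 .
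\]
Since $s<m$, we have $|y|\le|a|/\gamma$. If $x\perp\ker H$, then also $|x|\le(|b|+|y|)/\gamma$. So $\ker\Delta(\lambda)=\ker H(\lambda)\subseteq W_\CC$, and the nonzero singular values of $\Delta(\lambda)$ are at least $\gamma^2/2$. By (F6), each estimated projector is within $O(\eta/\gamma^2)$ of $\Pi(\lambda)$.

The real part of the average of the exact projectors vanishes on $W^\perp$. By Lemma~\ref{lem:cover} and (F5), it is at least $\gamma^4/4$ on $W$ with probability at least $1-\delta$. A second use of (F6) gives $\|P_{\hat W}-P_W\|=O(\xi)$, where $\xi=\eta/\gamma^6$.

Put $M=P_W(P_W\Sigma^0P_W+\Id-P_W)^{-1}P_W$, and define $\hat M$ in the same way from $\hat W$ and $\hat\Sigma^0$. Lagrange multipliers give
\[
v^*=M\mathbf e_T/M_{TT},\qquad 1/M_{TT}=(v^*)^\top\Sigma^0v^*\le|v^*|^2 .
\]
The matrix being inverted is at least $\kappa^{-1}\Id$, so $\|\hat M-M\|=O(\kappa^2\xi)$. For small $c_0$ this implies $\hat M_{TT}\ge M_{TT}/2$. Therefore $\hat v=\hat M\mathbf e_T/\hat M_{TT}$ satisfies
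\[
|\hat v-v^*|\le(1+|v^*|)\,\|\hat M-M\|/\hat M_{TT}=O(\kappa^2|v^*|^3\xi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
By conditioning on an independent Gaussian summand, we may assume that the covariance is $\rho^2\Id$. Fix a unit $\lambda$ and put $h=|\operatorname{Im}\bar\lambda_1\lambda_2|$.

The rows of $H(\lambda)$ are independent. Viewed in $\R^{2m}$, each has covariance $\rho^2\Gamma$, where $\Gamma$ consists of $m$ equal $2\times2$ blocks of trace $1$ and determinant $h^2$. So $\Gamma$ has eigenvalues $\beta\le1-\beta$ with $\beta(1-\beta)=h^2$. Also $\Gamma+\mathcal J^\top\Gamma\mathcal J=\Id$, where $\mathcal J$ is multiplication by $\sqrt{-1}$.

Condition on all rows but one. Since $m-s+1\ge2$, some complex two-dimensional subspace is orthogonal to the other rows. The compression of $\Gamma$ to this subspace satisfies the same identity with $\mathcal J$. Its four eigenvalues therefore form pairs $\mu,1-\mu$ in $[\beta,1-\beta]$. Two of them are at least $1/2$, and the product of all four is at least $h^4$. Bounding the Gaussian density in two and in four real dimensions shows that the remaining row is within $\rho x$ of the span of the others with probability
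\[
O\bigl(\min\{x^2,\ x^4/h^2\}\bigr).
\]

Now let $\lambda$ be uniform. The Hopf map sends it to a uniform point of the $2$-sphere, one of whose coordinates is $2\operatorname{Im}\bar\lambda_1\lambda_2$. So $2h$ is uniform on $[0,1]$, and the last bound averages to $O(x^3)$. If $\sigma_s(H(\lambda))\le2t$, some row is within $2t\sqrt s$ of the span of the others. Hence, over both $\lambda$ and the matrices,
\[
\Pr\bigl(\sigma_s(H(\lambda))\le2t\bigr)=O(s^{5/2}t^3/\rho^3).
\]
On the event in the theorem, $\sigma_s(H(\lambda))$ is $1$-Lipschitz in $\lambda$ and is at most $t$ on a whole circle $\{\omega\lambda_0:|\omega|=1\}$. So it is at most $2t$ on a set of $\lambda$ of measure at least a constant times $t^2$. Fubini's theorem completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
\begin{proof}
\textbf{Quadratic equations.} Take a uniquely satisfiable NAND circuit with wires $1,\dots,q-1$, where $q\ge3$. On $\R^q$, with coordinates $u_0,\dots,u_{q-1}$, consider the forms
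\[
u_a^2-u_0^2,\qquad (u_0+u_a)(u_0+u_b)-2u_0(u_0-u_c),\qquad u_0(u_{\mathrm{out}}-u_0).
\]
There is one of the first kind for each wire $a$, and one of the second kind for each gate $c=\mathrm{NAND}(a,b)$. Their real common zeros are the multiples of the vector $z\in\{\pm1\}^q$ with $z_0=1$ that records the satisfying computation.

List the matrices of these forms, with repetitions, as $Q_0,\dots,Q_L$, so that $Q_j=Q_{L-j}$ and $L\ge q^{1/\epsilon}$ is polynomial in $q$. The forms of the first kind show that
\begin{equation}\label{eq:tangent}
u\in\CC^q\text{ and }z^\top Q_ju=0\text{ for all }j\quad\Longrightarrow\quad u\in\CC z .
\end{equation}
Let $R$ be the matrix of $\sum_{a\ge1}(u_a^2-u_0^2)$, and let $R'$ be the matrix of the same form plus $u_1^2-u_0^2$. Both forms vanish at $z$. Both are positive definite on $\{u_0=0\}$, so neither vanishes on a real plane.

\textbf{The instance.} Let $n=q(2L+1)$, with coordinates $x=(x_1,\dots,x_L)$ and $y=(y_0,\dots,y_L)$ in blocks of size $q$. Define
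\[
F_1=2\sum_{j=1}^Lx_j^\top y_{j-1}+y_L^\top R'y_L,\qquad
F_2=2\sum_{j=1}^Lx_j^\top y_j+y_0^\top Ry_0,\qquad
F_3=\sum_{j=0}^Ly_j^\top Q_jy_{L-j}.
\]
These forms vanish on
\[
W=\{(x,y):x_j\perp z\text{ and }y_j\in\R z\text{ for all }j\}.
\]
Here $m=qL+1$ and $s=n/2+q/2-1$, so (iii) holds.

The matrices $F_e$ have norm $O(q)$. Put $\Sigma^0=\frac14\Id$ and $\Sigma^e=\frac14\Id+F_e/(cq)$ for a large absolute integer $c$. By Lemma~\ref{lem:real} they come from a model with invariant space $W$. Let $T$ be coordinate $0$ of $y_0$. Then $v^*$ has $y_0=z$ and all other blocks zero. So $|v^*|\le\sqrt n$, and an approximation within $1/2$ reveals $z$. By (F7), it remains to verify (i) and the margin.

\textbf{Uniqueness.} Let $W'$ be a real isotropic subspace of dimension $m$. Put $\mathcal X=\{x:(x,0)\in W'\}$, and let $\mathcal Y$ be the projection of $W'$ to the $y$ coordinates. Write $\alpha_1y=(y_0,\dots,y_{L-1})$ and $\alpha_2y=(y_1,\dots,y_L)$. Isotropy for $F_1,F_2$ gives $\mathcal X\perp\alpha_1\mathcal Y+\alpha_2\mathcal Y$. Since $\dim\mathcal X+\dim\mathcal Y=qL+1$,
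\begin{equation}\label{eq:shrink}
\dim(\alpha_1\mathcal Y+\alpha_2\mathcal Y)\le\dim\mathcal Y-1 .
\end{equation}

\emph{First, $\mathcal Y\supseteq(\R z)^{L+1}$.} By \eqref{eq:shrink}, the map $\alpha_2-\theta\alpha_1$ has a nonzero kernel vector that is polynomial in $\theta$ with coefficients in $\mathcal Y$. It has the form $y_j=\theta^ju(\theta)$. Dividing by a power of $\theta$, we may assume $u(0)\ne0$. Since $F_3$ vanishes on $\mathcal Y$,
\[
\sum_{j=0}^L\theta^j\phi^{L-j}\,u(\theta)^\top Q_ju(\phi)=0
\]
identically in $\theta$ and $\phi$. The part of degree $L$ gives $u(0)^\top Q_ju(0)=0$ for all $j$, so $u(0)\in\R z$.

Divide $u$ by its coordinate $0$, as a power series. The identity is preserved. If the result is not constant, write it as $z+\theta^ru'+\cdots$ with $r\ge1$, $u'\ne0$ and $u'_0=0$. The part of degree $L+r$ is
\[
(\theta^r+\phi^r)\sum_j\theta^j\phi^{L-j}z^\top Q_ju'=0,
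\]
which contradicts \eqref{eq:tangent}. So $\mathcal Y$ contains $(\theta^jz)_j$ for infinitely many $\theta$, and these vectors span $(\R z)^{L+1}$.

\emph{Second, equality holds.} Write $\mathcal Y=(\R z)^{L+1}\oplus\mathcal Y^\circ$ with $\mathcal Y^\circ\subseteq(z^\perp)^{L+1}$. By \eqref{eq:shrink},
\[
\dim(\alpha_1\mathcal Y^\circ+\alpha_2\mathcal Y^\circ)\le\dim\mathcal Y^\circ .
\]
If $\mathcal Y^\circ\ne0$, some nontrivial complex combination of $\alpha_1,\alpha_2$ therefore has a nonzero kernel vector in $\mathcal Y^\circ_\CC$. There are three cases.
\begin{itemize}\itemsep0pt
\item For $\alpha_2-\theta\alpha_1$ with $\theta\ne0$, the vector is $(\theta^ju)_j$ with $z^\top u=0$. Pairing it with $(\R z)^{L+1}$ under $F_3$ gives $z^\top Q_ju=0$ for all $j$. Then $u=0$ by \eqref{eq:tangent}.
\item For $\alpha_2$, the vector can be taken real and is $(u,0,\dots,0)$. Then $\mathcal Y$ contains $(y_0,0,\dots,0)$ for all $y_0\in\operatorname{span}\{z,u\}$. At any lift of this vector, $F_2$ equals $y_0^\top Ry_0$. So $R$ vanishes on a plane.
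\item For $\alpha_1$, the same argument with $F_1$ shows that $R'$ vanishes on a plane.
\end{itemize}
Each case is impossible. Thus $\mathcal Y=(\R z)^{L+1}$, and counting dimensions gives $\mathcal X=(z^\perp)^L$.

\emph{Third, $W'=W$.} For each real $\theta$, the space $W'$ now contains a vector with $y_j=\theta^jz$ and $x_j=g_j(\theta)z$. Put $p(\theta,\phi)=\sum_jg_j(\theta)\phi^{j-1}$. Pairing two such vectors under $F_1$ and $F_2$ gives
\[
p(\theta,\phi)+p(\phi,\theta)=0,\qquad \phi\,p(\theta,\phi)+\theta\,p(\phi,\theta)=0 .
\]
So $p(\theta,\phi)=0$ for $\phi\ne\theta$, and every $g_j$ is zero. This proves (i).

\textbf{The margin.} Since $s>m$, it suffices to show that $|w|\le n^{O(1)}\tau$ for $w=(x,y)\in W_\CC$ and unit $\lambda$, where $\tau=|(\lambda_1F_1+\lambda_2F_2)w|$. With $x_0=x_{L+1}=0$, the blocks of this image are
\begin{align*}
\xi_j&=\lambda_1y_{j-1}+\lambda_2y_j&&(1\le j\le L),\\
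\zeta_j&=\lambda_1x_{j+1}+\lambda_2x_j+\mathbf 1_{j=0}\,\lambda_2Ry_0+\mathbf 1_{j=L}\,\lambda_1R'y_L&&(0\le j\le L).
\end{align*}
Suppose that $|\lambda_2|\ge|\lambda_1|$, and put $\theta=-\lambda_1/\lambda_2$, so that $|\theta|\le1$. The terms in $x$ telescope:
\[
\lambda_2^{-1}\sum_j\theta^j\zeta_j=Ry_0-\theta^{L+1}R'y_L .
\]
The functional $u\mapsto2z_2u_2-z_1u_1$ equals $1$ at $Rz$ and $0$ at $R'z$. Since $y_0,y_L\in\CC z$, applying it gives $|y_0|=O(\sqrt q\,L\tau)$. The recursion $y_j=\theta y_{j-1}+\xi_j/\lambda_2$ then bounds every $y_j$ by $n^{O(1)}\tau$. The equations for $\zeta_L,\dots,\zeta_1$ give a recursion for $x_L,\dots,x_1$ with the same multiplier $\theta$, and bound these blocks as well.

If $|\lambda_1|>|\lambda_2|$, reverse the order of the blocks and use $u\mapsto z_1u_1-z_2u_2$, which equals $0$ at $Rz$ and $1$ at $R'z$. Hence $\gamma_*\ge n^{-c_1}$ for an absolute $c_1$, and (ii) holds.
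\end{proof}

\end{document}
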